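# NEIGHBOR AVERAGING AT NEARLY THE SPEED OF BROADCAST: EXACT AGGREGATION OF LARGE MODELS ON DIRECTED TIME-VARYING NETWORKS VIA 2-ADIC RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for decentralized federated learning (DFL) on changing networks are usually stated through the spectral contraction of mixing matrices. We show that, for large models, it suffices to bound the *dynamic diameter* $D$, the time a flooded message needs to reach every client. Consider $m$ numbered, non-faulty clients, each holding $d$ fixed-point parameters of $w\ge\log_2m$ bits. Our deterministic protocol **TARA** (*Two-Adic Residual Averaging*) gives every client the exact average in $O(D\log^2m)$ rounds. A message has the size of one model plus an $O(m\log^2m)$-bit header, and a client's memory is a constant multiple of this. Links may be directed, adversarially changing, delayed and lossy, and $D$ need not be known. Receivers choose their own mixing weights without preserving the average. The resulting perturbation is then cancelled by an iteration that contracts 2-adically at a network-independent rate. Some condition on model size is necessary: at $D=2$, exact summation with $s$-bit messages takes $\Omega(m/s)$ rounds. We also apply the protocol to training with a smooth non-convex global objective. With exact gradients and sufficient dimension and precision, it is within $O(\log^2m)$ of the best zero-respecting method on every communication schedule.

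## 1 INTRODUCTION

NoRA (Anonymous, 2027) treats each neighbor average as a perturbation of the receiver and adapts the mixing weights to the clients' states. Its underlying risk score belongs to the receiver, but it is symmetrized so that mixing preserves the network average. The analysis then assumes that every $B$ consecutive mixing matrices contract disagreement by a factor $\beta$, and its bound depends on $\mathcal C_B=B/(1-\beta)$. Directed and asynchronous networks are left open.

The constant $\mathcal C_B$ can be exponentially larger than the time information needs to cross the network. On a fixed, known graph, a spanning tree closes this gap. On a changing directed graph there may be no lasting tree, and a sender does not know who hears it. Flooding still works, but it counts contributions repeatedly. A client holding $\mathbf v_1+\mathbf v_2$ that receives $\mathbf v_2+\mathbf v_3$ cannot form the total, and keeping all contributions separate costs $m$ models of memory. We therefore ask: *can receiver-chosen weights make averaging nearly as fast as flooding, with model-sized messages and memory?*

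They can, if the perturbation is measured in a different norm. Suppose a pass through the network gives client $i$ the coefficient $c_i$ instead of $1$. The client can resubmit the missing part, which is $1-c_i$ times its contribution. Over the reals this is dangerous, since $|1-c_i|$ may be huge. In the 2-adic norm, every integer satisfies $|1-c_i|_2\le1$, and every odd integer satisfies $|1-c_i|_2\le\frac12$. No integer combination is adverse in this norm, and progress requires only that many coefficients be odd. Receivers can ensure this locally on any network.

We prove the following results.

- Exact averaging of fixed-point vectors takes $O(D\log^2m)$ rounds on every directed, delayed and lossy schedule. Messages have $dw+O(m\log^2m)$ bits, and memory is of the same order (Theorem 1).
- For smooth non-convex training, the network term becomes $O(L\Delta D\log^2m/T)$. Heterogeneity enters only through a term exponentially small in the word length (Theorem 2).
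- The need for about $m$ bits cannot be removed (Theorem 3). The noiseless training rate is nearly optimal among zero-respecting methods, schedule by schedule, when smoothness is imposed on the global objective (Theorem 4).

## 2 RELATED WORK

### 2.1 Averaging and Optimization on Changing Networks

Nedić et al. (2009) use state-dependent doubly stochastic weights to average in $O(m^2B\log(1/\epsilon))$ rounds on undirected $B$-connected sequences. Push-sum (Kempe et al., 2003) handles directed links when out-degrees are known, with a general worst-case bound exponential in $m$ (Nedić & Olshevsky, 2015). Liang et al. (2025) dispense with out-degrees by tracking a vector of mixing coefficients and correcting it locally. We also track and correct coefficients, but our rate does not depend on products of stochastic matrices.

On fixed graphs, diameter-dependent optimal rates are known (Scaman et al., 2017; Lu & De Sa, 2021). On changing graphs, the worst-case dependence on the gossip condition number is linear (Kovalev et al., 2021), and acceleration is available when the variation is slow (Dvinskikh et al., 2026). Our result is consistent with that lower bound, whose hard sequences have large dynamic diameter.

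### 2.2 Flooding, Coding and Duplicate-Insensitive Aggregation

Kuhn et al. (2010) study dissemination in adversarial dynamic networks. The closest algorithms to ours use network coding (Ho et al., 2006; Haeupler & Karger, 2011), from which we take the idea of sending linear combinations with coefficient headers. With long messages, these algorithms deliver all $m$ inputs in $O(m)$ rounds of an always-connected network, storing up to $m$ models per client. Delivering all inputs with model-sized messages takes $\Omega(m)$ rounds at bounded in-degree, however small $D$ is.

Duplicate-insensitive sketches (Nath et al., 2004; Mosk-Aoyama & Shah, 2006) run at flooding speed but are approximate, using about $\epsilon^{-2}$ values per coordinate for relative error $\epsilon$. To our knowledge, no earlier method computes exact vector sums in $D\,\mathrm{polylog}(m)$ rounds with model-sized messages on arbitrary schedules.

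Our residual iteration is a form of iterative refinement, whose $p$-adic version for linear systems is due to Dixon (1982). Our communication lower bound follows the two-party approach of Kuhn & Oshman (2011), and uses a cyclic promise of the kind introduced by Chen et al. (2014).

## 3 TARA: TWO-ADIC RESIDUAL AVERAGING

### 3.1 Problem Formulation and Communication Model

There are $m\ge2$ clients. Each knows $m$ and its own number in $[m]$, follows the protocol, and never loses its state. In round $t=0,1,\dots$, a client computes, emits one message, and processes the messages delivered to it one at a time. It is not told who receives its message.

A *schedule* specifies the deliveries. Messages may be delayed, lost or duplicated, but not altered. The schedule may depend on the clients' states. In particular, a receiver that discards risky messages merely changes the schedule.

Let $(i,t)$ denote client $i$ at the start of round $t$. Draw an arrow from $(i,t)$ to $(i,t+1)$. Also draw one from $(i,t)$ to $(j,t'+1)$ whenever the round-$t$ message of $i$ is delivered to $j$ in round $t'\ge t$. Write $\rightsquigarrow$ for reachability along arrows. An interval $[t,t']$ is an **epoch** if

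$$(i,t)\rightsquigarrow(j,t')\qquad\text{for all }i,j\in[m].\tag{1}$$

Let $N(T)$ be the largest number of consecutive epochs in $[0,T]$. The **dynamic diameter** is at most $D$ if every interval of length $D$ is an epoch.

Put $\ell=\lceil\log_2m\rceil$. Client $i$ holds $\mathbf v_i\in\{0,\dots,2^w-1\}^d$, where $w\ge\ell$. Signed fixed-point vectors reduce to this case by scaling and shifting. Every client must output $\sum_i\mathbf v_i$, which determines the average. No protocol can guarantee this before the first epoch ends.

We compute in $\mathbb Z_Q$ with $Q=4^\ell$. Write all entries in base $2^\ell$, so that an input has $n=d\lceil w/\ell\rceil$ digits. A sum of $m$ digits is less than $Q$, so it suffices to add corresponding digits modulo $Q$. Split the digits into $J=4(\ell+2)$ blocks of length $n'=\lceil n/J\rceil$, padding with zeros. Blocks are processed in turn, and $\mathbf u_i\in\mathbb Z_Q^{n'}$ denotes the current block of client $i$.

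### 3.2 Receiver-Side Mixing with Support Preservation

Clients keep an accumulator $\mathbf z\in\mathbb Z_Q^{n'}$ and a *residual* $\mathbf r\in\mathbb Z_Q^m$, initially $\mathbf 0$ and $\mathbf 1$. These will always satisfy

$$\mathbf z+\sum_i r_i\mathbf u_i=\sum_i\mathbf u_i.\tag{2}$$

A **row** is a pair $(\mathbf c,\mathbf y)\in\mathbb Z_Q^m\times\mathbb Z_Q^{n'}$ with

$$\mathbf y=\sum_i c_ir_i\mathbf u_i.\tag{3}$$

Client $i$ can form the row $(\mathbf e_i,r_i\mathbf u_i)$, and a sum of rows is a row. The *odd support* of a row is $\{i:c_i\text{ is odd}\}$. The odd support of a list of rows is the union of their odd supports.

**Proposition 1 (Selection and Compression).** *Let a list of rows have odd support $U$.*

*(a) For any weights $\omega_i\ge0$, some subset of the rows has a sum whose odd support has weight at least $\frac12\sum_{i\in U}\omega_i$.*

*(b) There is a list of at most $\ell+1$ subset sums whose odd support is exactly $U$.*

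*Both can be found by deterministic greedy procedures.*

The proof is in Appendix A.1. We call the two procedures Select and Compress. Part (b) lets a receiver merge two lists, however much they overlap, without lengthening the list or losing any client.

### 3.3 Residual Risk in the 2-Adic Norm

For nonzero $a\in\mathbb Z_Q$, put $|a|_2=2^{-k}$, where $2^k$ is the largest power of two dividing $a$. Put $|0|_2=0$. Define the **residual risk**

$$\mathcal R(\mathbf r)=\sum_i|r_i|_2.\tag{4}$$

To *apply* a row $(\mathbf c,\mathbf y)$ is to set

$$\mathbf z^+=\mathbf z+\mathbf y,\qquad r_i^+=(1-c_i)r_i.\tag{5}$$

**Proposition 2 (No Adverse Averaging).** *Applying any row preserves Eq. (2) and increases no $|r_i|_2$. If the row is chosen by Select, with weights $|r_i|_2$, from a list with odd support $[m]$, then*

$$\mathcal R(\mathbf r^+)\le\tfrac34\,\mathcal R(\mathbf r).\tag{6}$$

*After $H=8\ell$ such steps, $\mathbf r=\mathbf 0$ and $\mathbf z=\sum_i\mathbf u_i$.*

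The proof is in Appendix A.2.

### 3.4 Self-Clocked Aggregation

The protocol has $P=JH=32\ell(\ell+2)$ phases. In each phase, rows spread until client 1, the *root*, holds a list with full odd support. The root then selects the row that everyone will apply, which we call the *decision*. The root has the same memory and message budget as the other clients.

**Algorithm 1** TARA, at client $i$

**Initialize:** $p=0$, $\mathbf r=\mathbf 1$, $\mathbf z=\mathbf 0$, $\mathcal L=\{(\mathbf e_i,\mathbf u_i)\}$.

**In each round:**

1. Emit $p$, the latest decision, and $\mathcal L$.
2. For each delivered message $(p',\text{decision},\mathcal L')$:
   - If $p'=p+1$, call Advance(decision).
   - If now $p'=p<P$, set $\mathcal L\leftarrow\mathrm{Compress}(\mathcal L\cup\mathcal L')$.
3. If $i=1$, $p<P$ and $\mathcal L$ has odd support $[m]$, call Advance on the row selected from $\mathcal L$ with weights $|r_j|_2$.

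**Advance(decision):**

1. Record the decision, apply it by Eq. (5), and increment $p$.
2. If $H$ divides $p$, store $\mathbf z$ as the sum of the current block, move to the next block, and reset $\mathbf r=\mathbf 1$, $\mathbf z=\mathbf 0$.
3. If $p<P$, set $\mathcal L=\{(\mathbf e_i,r_i\mathbf u_i)\}$. Otherwise assemble and output the sum, and continue emitting the last decision.

## 4 CONVERGENCE ANALYSIS

**Theorem 1 (Exact aggregation).** In the model of Section 3.1, on every schedule, all clients output $\sum_i\mathbf v_i$ within $2P+1$ epochs. If the dynamic diameter is at most $D$, this takes at most

$$\big(64\ell(\ell+2)+1\big)D=O(D\log^2m)\tag{7}$$

rounds. Messages have $dw+O(m\ell^2)$ bits, and each client uses $O(dw+m\ell^2)$ bits of memory.

Appendix B.1 gives the proof. The header is negligible when $dw\gg m\ell^2$. Smaller models can be handled by admitting clients in groups.

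**Corollary 1 (Smaller models).** If $dw\ge\ell^2$, exact aggregation is possible with $O(dw)$-bit messages and memory in $O\big(\ell^2+m\ell^4/(dw)\big)$ epochs.

The next proposition compares $D$ with the spectral constant used by NoRA. Both parts are standard arguments, included in Appendix A.3.

**Proposition 3 (Diameter versus Mixing).** *Suppose there are no delays, and that nonnegative symmetric doubly stochastic matrices supported on the links contract disagreement by $\beta<1$ over every $B$ rounds. Then the dynamic diameter is at most $\mathcal C_B(1+\ln m)$. If at most one edge joins two fixed halves of the clients in each round, then $\mathcal C_B\ge m/4$.*

The second situation is compatible with $D=O(\log m)$, as two balanced binary trees joined at their roots show. So Eq. (7) never exceeds $O(\mathcal C_B\log^3m)$, and it can be polylogarithmic while $\mathcal C_B$ is linear in $m$.

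We now train $f=\frac1m\sum_if_i$ from a common point $\mathbf x^0$. Each client may evaluate $K\ge1$ stochastic gradients per round.

**Assumption 1 (Global smoothness).** The function $f$ is $L$-smooth, and $f(\mathbf x^0)-\inf f\le\Delta$.

**Assumption 2 (Noise and heterogeneity).** Stochastic gradients are drawn independently and are unbiased, with variance at most $\sigma^2$. Also $\frac1m\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$ for all $\mathbf x$.

NoRA's injected probe noise can be included in $\sigma^2$. Iteration $k$ of **TARA-SGD** has four steps.

1. Client $i$ averages $M$ stochastic gradients at $\mathbf x^k$ to obtain $\mathbf g_i$.
2. One extra phase computes the scalar $G=\max_i\|\mathbf g_i\|_\infty$.
3. Each entry of $\mathbf g_i$ is rounded, independently and without bias, to an adjacent multiple of $G/(2^{w-1}-1)$. If $G=0$, all entries remain zero.
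4. TARA computes the exact average $\widehat{\mathbf g}$ of the rounded vectors, and all clients set $\mathbf x^{k+1}=\mathbf x^k-\eta\widehat{\mathbf g}$.

Messages additionally carry the scalar $G$ and an iteration counter.

**Theorem 2 (Non-convex convergence).** Suppose Assumptions 1–2 hold, $w\ge\ell$, and $\varepsilon:=4d\,4^{-w}\le1/m$.

(a) Let $D$ be a known bound on the dynamic diameter, let $\tau=2(P+1)D$, and let $T\ge2\tau$. With $M=K\tau$ and a suitable $\eta$, all clients obtain the first $R=\lfloor T/(2\tau)\rfloor$ iterates within $T$ rounds, and

$$\frac1R\sum_{k<R}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le8\sqrt{\frac{L\Delta\sigma^2}{mKT}}+\frac{16L\Delta\tau}{T}+\frac{\varepsilon\sigma_g^2}{2}.\tag{8}$$

(b) Let $\sigma=0$, $M=1$ and $\eta=1/(2L)$. On any fixed schedule, all clients obtain the first $R=\max\{1,\lfloor N(T)/(2P+2)\rfloor\}$ iterates within $T$ rounds, and

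$$\frac1R\sum_{k<R}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le O\!\left(\frac{L\Delta\log^2m}{N(T)+1}\right)+\frac{\varepsilon\sigma_g^2}{2}.\tag{9}$$

Appendix B.3 gives the proof. The first term of Eq. (8) is the optimal centralized rate for $mKT$ samples (Arjevani et al., 2023). NoRA's network term is $(1+\mathcal C_B^2)(\sigma^2+K\sigma_g^2)/T$ and requires symmetric mixing. Here the network term is $O(L\Delta D\log^2m/T)$ and requires only reachability.

## 5 LOWER BOUNDS

### 5.1 Message Size

**Theorem 3 (About $m$ bits are necessary).** Suppose a randomized protocol with $s$-bit messages lets client 1 compute the sum of one-bit inputs within $T$ rounds. Suppose it succeeds with probability at least $2/3$ on every input and every fixed, unknown directed graph of diameter at most $2$. Then

$$sT\ge m/10-2.\tag{10}$$

This holds even with unlimited memory and shared randomness.

Together with Corollary 1, this determines the complexity at constant $D\ge2$. For $dw\ge\ell^2$ and $\Theta(dw)$-bit messages, exact aggregation takes $1+m/(dw)$ rounds, up to factors polylogarithmic in $m$.

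### 5.2 Optimality on Every Schedule

A method is *zero-respecting* if each client's queries and outputs are nonzero only in coordinates where some gradient in its causal past was nonzero. TARA-SGD started at zero has this property, because rounding preserves zeros.

**Theorem 4 (Epochs limit training).** Fix any schedule, a horizon $T$, constants $L,\Delta>0$, and a dimension $d\ge2N(T)+2$. There are objectives satisfying Assumptions 1–2 with $\mathbf x^0=\mathbf 0$, $\sigma=0$ and $\sigma_g^2=O(mL\Delta)$ on which every output $\mathbf x$ of a zero-respecting method by time $T$ satisfies

$$\|\nabla f(\mathbf x)\|^2\ge\frac{L\Delta}{3648\,(N(T)+1)}.\tag{11}$$

No limit on message size, memory or $K$ is needed.

Take $w\ge\max\{\ell,\frac12\log_2(4md(T+1))\}$. Since $N(T)\le T$, Eqs. (9) and (11) then match on this class up to $O(\log^2m)$, for each schedule separately. The class constrains the smoothness of $f$. We do not claim the same optimality when every $f_i$ must be $L$-smooth.

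## 6 CONCLUSION

For models of at least about $m\log^2m$ bits, changing links, one-way communication, delays and losses make exact averaging only polylogarithmically more expensive than flooding. Receivers need not preserve the average. They need only keep every client they have heard from odd in some row.

The result is asymptotic. Its constants are large, and we report no experiments. The protocol also assumes a known set of non-faulty clients. We leave open whether the factor $\log^2m$ can be reduced, and whether a protocol that is linear over the reals can match it.

## A PROOFS OF PROPOSITIONS

### A.1 Proof of Proposition 1

Parity is well defined in $\mathbb Z_Q$ because $Q$ is even.

(a) Order the rows, and assign each $i\in U$ to the last row in which its coefficient is odd. Go through the rows in order, deciding whether to add each to a running sum. For every index assigned to the current row, the two choices give opposite parities. Choose the one that makes at least half of the weight of these indices odd. Later rows are even at these indices, so the parities are final. Summing over the rows proves the claim.

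(b) Apply (a) repeatedly to the original list, giving weight $1$ to the indices of $U$ not yet covered and $0$ to the rest. Each selected row covers at least half of the uncovered indices. After $\ell+1$ selections, at most $m2^{-\ell-1}<1$ remain. Every subset sum is even outside $U$, so the odd support is exactly $U$. □

### A.2 Proof of Proposition 2

By Eqs. (3) and (5),

$$\mathbf z^++\sum_ir_i^+\mathbf u_i=\mathbf z+\sum_ic_ir_i\mathbf u_i+\sum_i(1-c_i)r_i\mathbf u_i=\mathbf z+\sum_ir_i\mathbf u_i.$$

Multiplying by an element of $\mathbb Z_Q$ cannot increase $|\cdot|_2$, and multiplying by an even element at least halves it. If $c_i$ is odd, then $1-c_i$ is even. Hence

$$\mathcal R(\mathbf r^+)\le\mathcal R(\mathbf r)-\frac12\sum_{i:\,c_i\text{ odd}}|r_i|_2.$$

For the selected row, the last sum is at least $\mathcal R(\mathbf r)/2$. This proves Eq. (6).

Initially $\mathcal R=m\le2^\ell$. Since $(3/4)^8<1/8$, after $8\ell$ steps we have $\mathcal R<2^\ell8^{-\ell}=1/Q$. Every nonzero element of $\mathbb Z_Q$ has norm at least $2/Q$, so $\mathbf r=\mathbf 0$. Eq. (2) then gives the value of $\mathbf z$. □

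### A.3 Proof of Proposition 3

Let $k=\lfloor\ln m/(1-\beta)\rfloor+1$, so that $\beta^k<1/m$. A product of $kB$ consecutive mixing matrices is within $\beta^k$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm. All its entries are therefore positive, and these rounds form an epoch. Finally, $kB\le\mathcal C_B(1+\ln m)$.

For the second claim, let $\mathbf a$ equal $1$ on one half and $-1$ on the other. Mixing keeps all entries in $[-1,1]$ and their total at zero. One round changes the sum over the first half by at most $2$. A product $\mathbf A$ of $B$ consecutive matrices thus satisfies

$$m-4B\le\mathbf a^\top\mathbf A\mathbf a\le\beta m,$$

which gives $B/(1-\beta)\ge m/4$. □

## B CONVERGENCE PROOFS

### B.1 Proof of Theorem 1

*Correctness.* The root is the first to enter each new phase, and it makes one decision per phase. An index $i$ can lie in the odd support of a phase-$p$ list only after client $i$ has entered phase $p$. So when the root leaves phase $p$, every client has entered it. It follows that no message is more than one phase ahead of its receiver.

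All clients therefore apply the same decisions in the same order, and they hold the same $(\mathbf r,\mathbf z)$ in any given phase. Rows are combined only within a phase, so Eq. (3) holds by linearity. By Proposition 2, each block sum is correct after its $H$ phases. Digit sums are less than $Q$, so they determine the integer sum.

*Progress.* Suppose the root has reached phase $p<P$ at the start of an epoch. Phase numbers propagate along deliveries, so all clients have reached phase $p$ by its end.

Suppose the root is still in phase $p$ at the end of the next epoch. Then all clients are in phase $p$ throughout that epoch. At its start, each $i$ belongs to the odd support of its own list. By Proposition 1(b), odd supports never shrink within a phase, and a delivery passes the message's entire odd support to the receiver. By Eq. (1), the root's odd support becomes $[m]$ during the epoch. The root then advances, a contradiction.

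The root thus reaches phase $P$ within $2P$ epochs. One more epoch delivers the last decision to everyone.

*Resources.* Since $w\ge\ell$, we have $n\ell\le2dw$. A message contains a phase number and at most $\ell+2$ rows. The rows occupy at most

$$2\ell(\ell+2)\left(m+\frac nJ+1\right)\le dw+2\ell(\ell+2)(m+1)$$

bits. A client stores its input, the residual, the block sums and a constant number of lists. This is $O(dw+m\ell^2)$ bits. □

### B.2 Proof of Corollary 1

Divide the clients by number into groups of size at most $g=\lfloor dw/\ell^2\rfloor\ge1$. There are at most $1+2m\ell^2/(dw)$ groups. Run the protocol for each group in turn, with the same $Q$, $J$ and $H$, and with coefficient vectors indexed by that group alone. Number the phases consecutively across groups.

Clients outside the current group act as relays. On hearing any later phase, a relay adopts its number and decision, empties its list, and merges as before. Group members initialize when they hear their group's first phase. The root always maintains $(\mathbf r,\mathbf z)$, and it advances when its odd support is the whole group.

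No member can miss a phase in which it must contribute, because the root waits for it. The arguments of Appendix B.1 therefore give the root each group sum within $2P$ epochs. The root adds these sums and floods the total, which has at most $d(w+\ell)\le2dw$ bits. Headers have $O(g\ell^2)=O(dw)$ bits. □

### B.3 Proof of Theorem 2

*Timing.* In the extra phase, the list is replaced by a set of clients and the largest $\|\mathbf g_i\|_\infty$ over that set. These are merged by union and maximum. A client adds itself once its minibatch is complete, and the root decides on $G$ when its set is $[m]$. The last decision of one iteration opens the extra phase of the next.

As in Appendix B.1, each phase takes at most two epochs, apart from the wait for minibatches. In part (a), an iteration therefore takes at most $2(P+1)D+M/K=2\tau$ rounds. In part (b), a client evaluates its one gradient before its next message, so an iteration takes at most $2(P+1)$ epochs. When the root completes iteration $k$, every client knows $\mathbf x^k$. The sums are exact, so the iterates do not depend on the schedule.

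*Moments.* Condition on $\mathbf x^k$, and evaluate all gradients there. The condition on $\varepsilon$ implies $w\ge2$, so the grid spacing is at most $4G2^{-w}$. Rounding one entry adds variance at most $4G^24^{-w}$. By independence, rounding adds variance at most $\varepsilon G^2/m$ to the averaged vector. Moreover,

$$\mathbb EG^2\le\sum_i\mathbb E\|\mathbf g_i\|^2\le m\left(\|\nabla f\|^2+\sigma_g^2+\frac{\sigma^2}{M}\right).$$

Thus $\mathbb E\widehat{\mathbf g}=\nabla f$. Using $\varepsilon\le1/m$,

$$\mathbb E\|\widehat{\mathbf g}\|^2\le2\|\nabla f\|^2+V+\varepsilon\sigma_g^2,\qquad V:=\frac{2\sigma^2}{mM}.$$

*Descent.* For $\eta\le1/(2L)$, smoothness gives

$$\mathbb Ef(\mathbf x^{k+1})\le\mathbb Ef(\mathbf x^k)-\frac\eta2\mathbb E\|\nabla f(\mathbf x^k)\|^2+\frac{L\eta^2}2(V+\varepsilon\sigma_g^2).$$

Summing over $k<R$ yields

$$\frac1R\sum_{k<R}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le\frac{2\Delta}{\eta R}+L\eta V+\frac{\varepsilon\sigma_g^2}2.\tag{12}$$

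For (a), take $\eta=\min\{1/(2L),\sqrt{2\Delta/(LVR)}\}$. The first two terms of Eq. (12) total at most $4L\Delta/R+2\sqrt{2L\Delta V/R}$. Since $R\ge T/(4\tau)$, we have $V/R\le8\sigma^2/(mKT)$, and Eq. (8) follows.

For (b), $V=0$ and $R\ge(N(T)+1)/(4P+4)$, so Eq. (12) gives Eq. (9). □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3

Clients 1 and 2 have input zero and are heard by everyone. Each of the other $k=m-2$ clients has a bit, and is heard by client 1, client 2, or both. There are no other links, so the diameter is at most $2$. Choose among the six possibilities for each of the $k$ clients uniformly and independently.

Alice is given the bits of the clients heard by client 1, with the symbol $*$ for the others. Bob is given the corresponding view of client 2. Each player simulates their own client and all clients whose bits they know. The latter receive messages only from clients 1 and 2, and do not know who hears them. The players can therefore simulate the protocol by exchanging $2sT$ bits. Alice then announces the parity of the sum.

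Fix the random coins so that her answer is correct on at least $2/3$ of the $6^k$ instances. The transcripts partition the pairs of views into at most $2^{2sT+1}$ rectangles, each with a fixed answer.

Index rows and columns by $0,1,*$, and let

$$\mathbf S=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.$$

An entry of $\mathbf S^{\otimes k}$ is $(-1)^{\text{sum}}$ if the two views form an instance, and zero otherwise. Direct multiplication gives $\mathbf S\mathbf S^\top=3\mathbf I-\mathbf a\mathbf a^\top$ with $\mathbf a=(1,1,-1)^\top$, so $\|\mathbf S\|=\sqrt3$.

Each side of a rectangle has at most $3^k$ elements. The sum of $\mathbf S^{\otimes k}$ over a rectangle therefore has absolute value at most $(3\sqrt3)^k$. Counting correct minus incorrect answers,

$$\frac{6^k}3\le2^{2sT+1}(3\sqrt3)^k.$$

Since $\log_2(2/\sqrt3)>1/5$, this implies Eq. (10). □

### C.2 Proof of Theorem 4

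We use the chain function of Carmon et al. (2020), with the constants recorded by Arjevani et al. (2023, Lemma 2). For each $q$, it has the form

$$F(\mathbf x)=h_1(x_1)+\sum_{j=2}^qh_j(x_{j-1},x_j)$$

and the following properties:

- $F$ is $152$-smooth, and $F(\mathbf 0)-\inf F\le12q$.
- $\|\nabla F(\mathbf x)\|>1$ whenever $x_q=0$.
- $\nabla h_j=\mathbf 0$ whenever $j\ge2$ and $x_{j-1}=0$.
- $\|\nabla h_j\|\le C$ for an absolute constant $C$.

The last two properties are immediate from its explicit formula. Splitting such a chain among distant clients is a standard device (Scaman et al., 2017; Lu & De Sa, 2021). Here we choose a new distant pair for each epoch.

*Construction.* Write $N=N(T)$ and $t_0=0$. For $k\le N$, let $t_k$ be the first time at which $[t_{k-1},t_k]$ is an epoch. Enlarging an epoch leaves it an epoch, so this greedy choice gives $t_N\le T$. By maximality of $N$, the interval $[t_N,T]$ is not an epoch. Put $t_{N+1}=T+1$. For each $k\le N+1$, there are then distinct clients $a_k,b_k$ with

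$$(a_k,t_{k-1})\not\rightsquigarrow(b_k,t_k-1).\tag{13}$$

Set $q=2N+2$. Assign $h_{2k-1}$ to $a_k$ and $h_{2k}$ to $b_k$. With $\lambda^2=152\Delta/(12qL)$, define

$$f_i(\mathbf x)=\frac{mL\lambda^2}{152}\sum_{j\text{ assigned to }i}h_j(\mathbf x/\lambda).$$

Then $f(\mathbf x)=(L\lambda^2/152)F(\mathbf x/\lambda)$ satisfies Assumption 1. Each coordinate occurs in at most two terms, so

$$\frac1m\sum_i\|\nabla f_i\|^2\le m\left(\frac{L\lambda}{152}\right)^2 2C^2q=O(mL\Delta).$$

This bounds $\sigma_g^2$.

*Progress.* Say that a query *activates* $h_j$ if it is made by the owner of $h_j$ and the gradient of that term is nonzero there. Coordinate $j$ appears only in $h_j$ and $h_{j+1}$, and activating $h_{j+1}$ already requires $x_j\ne0$. Tracing backward, every query or output with $x_j\ne0$ has an activation of $h_j$ in its causal past.

We claim that $h_{2k}$ is not activated before round $t_k$. Suppose $b_k$ activates it in round $t$. That query has $x_{2k-1}\ne0$, so $a_k$ activated $h_{2k-1}$ in some round $t'$ with $(a_k,t')\rightsquigarrow(b_k,t)$.

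We have $t'\ge t_{k-1}$. This is immediate for $k=1$. For $k>1$, the activation by $a_k$ requires an earlier activation of $h_{2k-2}$, and induction applies. Hence $(a_k,t_{k-1})\rightsquigarrow(b_k,t)$, and Eq. (13) forces $t\ge t_k$.

Taking $k=N+1$ shows that every output by time $T$ has $x_q=0$. Therefore

$$\|\nabla f(\mathbf x)\|^2>\left(\frac{L\lambda}{152}\right)^2=\frac{L\Delta}{1824\,q}=\frac{L\Delta}{3648\,(N+1)}.\qquad\square$$
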